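# MINIMAX RATES FOR MULTI-TARGET DATASET VALUATION WITH SIGNED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Target Kernel Mean Matching (MT-KMM) scores $N$ auxiliary datasets against $M$ targets using the signs of $d$-dimensional gradients, each estimated from $m$ preview examples. Its existing guarantee has order $\widetilde O(m^{-1/2})$ under a linear margin condition, but it exceeds the diameter of the feasible set on every instance with $m\le d$. We prove a bound that is never larger, and we show that no estimator can improve on its order. Under the linear margin condition, we determine the high-probability minimax error up to universal constants, including the logarithmic factor, subject to mild size conditions. The error decays as $m^{-1/6}$ with no polynomial dependence on $N$, then as $\sqrt N\,m^{-1/3}$, and finally drops to exactly zero. When the margin is measured on the natural scale of a gradient coordinate, the first two regimes are free of $d$. MT-KMM attains these rates simultaneously for all target preferences. We also give upper and lower bounds for arbitrary margin profiles.

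## 1 INTRODUCTION

Dataset selection for post-training often has to rely on a few examples from each candidate source. MT-KMM (Anonymous, 2026) averages the gradients of these examples, keeps the coordinate-wise signs, and solves a least-squares problem over an $\ell_1$ ball of radius $B$. The main guarantee for this method (their Thm. 4.2, restated as Thm. B.6) says that with probability $1-\delta$, for all target preferences $\alpha$,

$$\|\widehat w_\alpha-w^\star_\alpha\|_2\le\frac{4(B+1)\sqrt N}{\mu}\,p(\tau),\qquad \tau=C\sqrt{\frac2m\log\frac{4(N+M)d}{\delta}}.\tag{1}$$

Here $C$ bounds the gradient norms, $\mu\le1$ lower-bounds the eigenvalues of the Gram matrix, and $p(t)$ is the largest fraction of coordinates of magnitude at most $t$ in any population gradient. The linear margin condition $p(t)\le At$ turns Eq. (1) into a rate $\widetilde O(m^{-1/2})$.

This rate hides the dimension. A vector of norm at most $C$ has at most $C^2/\tau^2$ coordinates of magnitude above $\tau$. Hence $p(\tau)\ge1/2$ whenever $m\le d$, and the right side of Eq. (1) is then larger than the trivial bound $2B$. In applications, $m$ is a few hundred and $d$ is the number of adapter parameters. It is therefore natural to ask how many preview examples are actually needed.

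We answer this question. For example, suppose $B\le\mu^{-1/2}$ and $\delta\le1/(N+M)$. Under the linear margin condition and the size conditions of Sec. 4.2, the preview size that is necessary and sufficient for small error $\varepsilon$ is

$$m^\star(\varepsilon)\asymp\frac{A^2C^2}{d}\,\log\frac1\delta\cdot\min\left\{\frac{(B+1)\sqrt N}{\mu\varepsilon},\ \frac{B(B+1)}{\mu\varepsilon^2},\ d\right\}^{3}.\tag{2}$$

The factor $A^2C^2/d$ is a constant when gradient coordinates are spread evenly on their natural scale $C/\sqrt d$.

Our contributions are: **(i)** an upper bound that improves Eq. (1) under the same assumptions; **(ii)** a lower bound for all estimators and general margin profiles; and **(iii)** the minimax rate under the linear margin condition for every score radius, together with the preview complexity in Eq. (2).

## 2 RELATED WORK

**Finite-sample guarantees for feature matching.** Zeng et al. (2026) prove an $\widetilde O(BN/(\mu\sqrt m))$ bound for single-target KMM with raw gradients. The closest work is Anonymous (2026), which sharpens that bound, extends it to several targets, and proves Eq. (1). We reuse their perturbation argument and their entrywise bounds on the signed Gram matrix. For label shift, Dussap et al. (2023) give dimension-free guarantees for feature matching. Their analysis, like the raw-gradient results, requires each representation to be an average of per-example features, which the sign of an average is not. To our knowledge, Eq. (1) is the best existing guarantee for signed gradients, and no lower bound was known.

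**Margin conditions and minimax theory.** Converting an $\ell_2$ error into a count of wrong signs is a finite analogue of the comparison inequalities for plug-in classifiers (Audibert & Tsybakov, 2007). Slow rates over $\ell_1$ balls and sparse packing arguments are familiar from regression (Raskutti et al., 2011); see Rosenbaum & Tsybakov (2010) for regression with a perturbed design. We measure error by a minimax quantile, as in Ma et al. (2024). Our hard instances use the classical doubling mechanism behind ill-conditioned matrices with small integer entries (Graham & Sloane, 1984; Alon & Vu, 1997). The new construction calibrates this mechanism so that statistically undetectable sign changes move the scores as far as the upper bound allows.

## 3 PRELIMINARIES

**Setup.** An instance consists of $N+M$ distributions of per-example gradients in $\mathbb R^d$, with means $g_1,\dots,g_{N+M}$. The first $N$ are auxiliary datasets, and index $N+r$ is target $r$. A preview contains $m$ i.i.d. draws from one distribution, and its average is $\widehat g_i$. Different previews are independent, although Thm. 4.1 does not need this. With $\operatorname{sign}(0)=0$ and $\alpha$ in the simplex $\Delta_M$, put

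$$\phi_i=\frac{\operatorname{sign}(g_i)}{\sqrt d},\quad \Phi=[\phi_1,\dots,\phi_N],\quad \phi_{\mathrm{tar},\alpha}=\sum_{r=1}^M\alpha_r\phi_{N+r},\quad K=\Phi^\top\Phi,\quad\beta_\alpha=\Phi^\top\phi_{\mathrm{tar},\alpha}.$$

For $B>0$, the population scores are

$$w^\star_\alpha=\arg\min_{\|w\|_1\le B}\|\Phi w-\phi_{\mathrm{tar},\alpha}\|_2^2.$$

Hats denote the same objects computed from the $\widehat g_i$, and $\widehat w_\alpha$ is any empirical minimizer. We keep the assumptions behind Eq. (1) throughout.

**Assumption 3.1** (Bounded gradients and curvature)**.** Per-example gradients have Euclidean norm at most $C$, and $K\succeq\mu I$ with $\mu>0$.

Since $K_{ii}\le 1$, we have $\mu\le1$. We write $\overline w_\alpha$ for the projection of $\widehat w_\alpha$ onto the Euclidean ball of radius $\mu^{-1/2}$. If $B\le\mu^{-1/2}$, then $\overline w_\alpha=\widehat w_\alpha$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

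**Margin profiles.** A profile is a vector $h$ with $0\le h_1\le\dots\le h_d$. An instance belongs to $\mathcal P(h)$ if it satisfies Assumption 3.1 and, for all $i$ and $j$, the $j$-th smallest coordinate magnitude of $g_i$ is at least $h_j$. Define

$$\psi_h(\epsilon)=\frac1d\max\Big\{j\in\{0,\dots,d\}:\ h_1^2+\dots+h_j^2\le\epsilon^2\Big\}.$$

This bounds the fraction of signs that a perturbation of Euclidean norm $\epsilon$ can change.

The condition $p(t)\le At$ for all $t\ge 0$ is equivalent to the *linear profile* $h_j=j/(Ad)$. Since $j^3/3\le\sum_{q\le j}q^2\le j^3$, this profile satisfies

$$\min\Big\{1,\frac{\lfloor(Ad\epsilon)^{2/3}\rfloor}{d}\Big\}\le\psi_h(\epsilon)\le\Big(\frac{3A^2\epsilon^2}{d}\Big)^{1/3},\qquad \psi_h(\epsilon)=0\ \text{ if }\epsilon<\frac1{Ad}.\tag{3}$$

A nonempty class needs $\|h\|_2\le C$, which forces $AC\ge\sqrt{d/3}$.

**Minimax error.** Let $\mathcal R_m(h,\delta)$ be the infimum of all $\varepsilon\ge0$ for which some estimator $(\widetilde w_\alpha)_\alpha$ satisfies

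$$\Pr\Big(\sup_{\alpha\in\Delta_M}\|\widetilde w_\alpha-w_\alpha^\star\|_2>\varepsilon\Big)\le\delta\quad\text{on every instance in }\mathcal P(h).$$

The estimator may use all raw preview gradients and may know $h$, $C$ and $\mu$.

## 4 MINIMAX VALUATION ANALYSIS

Define

$$b=\min\{B,\sqrt{N/\mu}\},\qquad s=\max\{1,b^2\mu\}\in[1,N],\qquad \nu=\frac{b\mu}{b+1}.$$

The score error caused by changing a fraction $\rho$ of the signs is governed by

$$\mathcal E(\rho)=\min\left\{\frac{(b+1)\sqrt N}{\mu}\rho,\ \sqrt{\frac{b(b+1)}{\mu}\rho},\ b,\ \frac1{\sqrt\mu}\right\}=b\,\min\left\{\frac{\sqrt N\rho}{\nu},\sqrt{\frac\rho\nu},\frac1{\sqrt s}\right\}.\tag{4}$$

This function is nondecreasing and is constant for $\rho\ge\nu$. It satisfies $\mathcal E(x\rho)\ge x\mathcal E(\rho)$ for $x\in[0,1]$.

### 4.1 An Upper Bound for Every Margin Profile

**Theorem 4.1** (Stability of signed-gradient scores)**.** *Let $L=\log(2(N+M)/\delta)$ and $\rho=\psi_h(C\sqrt{2L/m})$. On every instance in $\mathcal P(h)$, with probability at least $1-\delta$, for all $\alpha\in\Delta_M$,*

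$$\|\widehat w_\alpha-w_\alpha^\star\|_2\le\min\left\{\frac{4(B+1)\sqrt N}{\mu}\rho,\ \sqrt{\frac{8B(B+1)}{\mu}\rho}\right\}\tag{5}$$

*and $\|\overline w_\alpha-w^\star_\alpha\|_2\lesssim\mathcal E(\rho)$.*

*Remark 4.1.* The profile imposes no additional assumption. For a given instance, let $h_j$ be the minimum over $i$ of the $j$-th smallest magnitude in $g_i$. Then $p(t)=|\{j:h_j\le t\}|/d$, so $\rho\le p(C\sqrt{2L/m})\le p(\tau)$. Thus Eq. (5) implies Eq. (1), with the same constant.

For the linear profile,

$$\rho\le\Big(\frac{6A^2C^2L}{dm}\Big)^{1/3},\qquad\text{and}\qquad\rho=0\ \text{ if }m>2A^2C^2d^2L.$$

In the latter case the scores, and hence the extracted training mixtures, are recovered exactly. These two statements need $p(t)\le At$ only for $t\le C\sqrt{2L/m}$. The proof is in Sec. A.1.

### 4.2 A Lower Bound for All Estimators

The following conditions are used only for lower bounds.

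**Assumption 4.2** (Size conditions)**.** We have $\mu\le1/2$, $\delta\le1/8$ and $N\ge4\log_2(2/\mu)$. The dimension is a multiple of $4$ with $d\ge16(N+1/B)/\mu$. The profile satisfies $h_1>0$ and $\|h\|_2\le C/2$.

For the linear profile, the last condition holds if $AC\ge2\sqrt d$. This is within a constant factor of what a nonempty class requires.

**Theorem 4.3** (Lower bound for general profiles)**.** *Under Assumption 4.2, let*

$$\rho=\psi_h\left(\frac C8\sqrt{\frac{\log(1/\delta)}{sm}}\right).$$

*If $\rho\ge2/d$, then $\mathcal R_m(h,\delta)\gtrsim\mathcal E(\rho)$. This holds even if only the preference $\alpha=(1,0,\dots,0)$ is evaluated.*

*Remark 4.2.* Suppose also that $B\le\mu^{-1/2}$ and $\delta\le1/(N+M)$. Then $s=1$ and $L\le3\log(1/\delta)$. So MT-KMM with $384m$ examples per dataset has worst-case error within a constant factor of the best estimator with $m$ examples. It achieves this for every profile covered by the theorem, without knowing the profile. The proof is in Sec. A.4.

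### 4.3 The Minimax Rate under the Linear Margin Condition

For large $B$, the union bound behind Thm. 4.1 loses a logarithmic factor. The sharp rate is expressed through

$$\rho_m=\Big(\frac{A^2C^2}{dm}\Big)^{1/3},\qquad k_\star=\min\{N,\max\{1,\nu/\rho_m\}\},\qquad\ell(x)=\log\frac{eN}{k_\star}+\frac xs.$$

**Theorem 4.4** (Minimax rate)**.** *Let $h$ be the linear profile, and write $\ell_\delta=\ell(\log(1/\delta))$.*

*(a) On every instance in $\mathcal P(h)$, with probability at least $1-\delta$,*

$$\sup_{\alpha\in\Delta_M}\|\overline w_\alpha-w_\alpha^\star\|_2\lesssim\mathcal E\big(\rho_m\,\ell(L)^{1/3}\big).$$

*For any one fixed $\alpha$, the bound holds with $\ell_\delta$ in place of $\ell(L)$.*

*(b) There is a universal $c>0$ such that, if Assumption 4.2 holds and $m\le cA^2C^2d^2\ell_\delta$, then $\mathcal R_m(h,\delta)\gtrsim\mathcal E(\rho_m\ell_\delta^{1/3})$. This holds even if only $\alpha=(1,0,\dots,0)$ is evaluated.*

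*In particular, under the conditions of (b) and for $\delta\le1/(N+M)$,*

$$\boxed{\ \mathcal R_m(h,\delta)\asymp\mathcal E\left(\Big(\frac{A^2C^2\,\ell_\delta}{d\,m}\Big)^{1/3}\right).\ }\tag{6}$$

*Remark 4.3.* The exponent $1/3$ is consistent with the exponent $1/2$ in Eq. (1), whose constant grows with $d$. Ignoring logarithms, Eq. (1) uses $AC/\sqrt m$ where we use $\rho_m$. The former is larger by the factor $(A^2C^2d^2/m)^{1/6}$. This factor reaches one only at the preview size where the error becomes zero. The proofs are in Secs. A.2 and A.4.

**Corollary 4.5** (Preview complexity)**.** *Let $h$ be the linear profile. Suppose Assumption 4.2 holds, $B\le\mu^{-1/2}$ and $\delta\le1/(N+M)$. There is a universal $c>0$ such that, for $0\le\varepsilon\le cB$, the least $m$ with $\mathcal R_m(h,\delta)\le\varepsilon$ satisfies Eq. (2). Unmodified MT-KMM attains this order. In particular, exact recovery requires, and is achieved with, $m\asymp A^2C^2d^2\log(1/\delta)$.*

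## 5 CONCLUSION

The error of signed-gradient valuation depends on how many signs a perturbation of given Euclidean norm can change. This quantity yields guarantees for $m\ll d$ and shows that MT-KMM, with a projection when $B$ is large, is minimax optimal.

Two logarithmic gaps remain outside the range of Eq. (6). For $\delta>1/(N+M)$, the rate for a fixed preference is sharp, but the simultaneous bounds may differ by a factor of order $\log^{1/3}(N+M)$. For $B>\mu^{-1/2}$, we do not determine the rate for $m$ between the orders $A^2C^2d^2\ell_\delta$ and $A^2C^2d^2L$. The universal constants are not optimized.

## REFERENCES

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 1997.

Anonymous. Convex multi-target dataset selection for post-training via portfolio optimization. Submission to ICLR 2027, 2026.

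J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra and its Applications*, 1984.

T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

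M. Rosenbaum and A. B. Tsybakov. Sparse recovery under matrix uncertainty. *Annals of Statistics*, 2010.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Zeng, C. Jung, R. Li, Z. Kang, M. Li, N. Noorshams, Z. Wang, F. Peng, H. Zhao, and X. Feng. Convex dataset valuation for post-training. In *ICML*, 2026. arXiv:2605.16704.

## A FINITE-SAMPLE ANALYSIS FOR SIGNED-GRADIENT MT-KMM

**Proof sketch.** For the upper bounds, we control each gradient error in Euclidean norm, convert it into a fraction of wrong signs, and perturb the quadratic program. Gaussian comparison gives the sharp logarithm. For the lower bounds, we embed a ridge regression in a matrix of signs. One block of variables produces a large residual on a small set of coordinates. Changing signs on that set then moves the scores of a second block. We place the smallest gradient magnitudes on the changed coordinates, so the previews cannot detect the change.

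We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018; Tsybakov, 2009).

- **Hoeffding's lemma.** If $|Z|\le C$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2C^2/2}$ for all real $\lambda$.
- **Gaussian concentration.** If $G$ is a standard Gaussian vector and $f$ is $\Lambda$-Lipschitz, then $f(G)\le\mathbb Ef(G)+\Lambda\sqrt{2t}$ with probability at least $1-e^{-t}$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_\alpha-X_{\alpha'})^2\le\mathbb E(Y_\alpha-Y_{\alpha'})^2$ for all $\alpha,\alpha'$, then $\mathbb E\sup X_\alpha\le\mathbb E\sup Y_\alpha$.
- **Testing bounds.** Let $\mathcal V$ be a finite family of laws with pairwise KL divergences at most $I$. Every test among them has maximal error probability at least $1-(I+\log2)/\log|\mathcal V|$ (Fano). If $|\mathcal V|=2$, this probability is at least $e^{-I}/4$ (Bretagnolle–Huber).

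### A.1 Score Stability for General Profiles

Let $\xi_i=\sqrt m\,\|\widehat g_i-g_i\|_2/C$. Let $u_i$ be the fraction of coordinates on which $\widehat g_i$ and $g_i$ have different signs. Write $u=(u_1,\dots,u_N)$ and $u_\alpha=\sum_r\alpha_ru_{N+r}$. Absolute values of vectors are taken coordinate-wise.

**Lemma A.1** (Fraction of wrong signs)**.** *For every $i$ and $t\ge0$, we have $\Pr(\xi_i>t)\le2e^{-t^2/2}$ and $u_i\le\psi_h(C\xi_i/\sqrt m)$.*

*Proof.* The first claim is a vector Hoeffding inequality. We adapt the hyperbolic-cosine argument of Pinelis (1994) to check the constant.

Let $X$ have mean $g$ and $\|X\|_2\le C$. Fix $x\in\mathbb R^d$ and write $x-g=R\,\mathbf e$ with $R\ge0$ and $\|\mathbf e\|_2=1$. With $Z=\langle \mathbf e,X\rangle\in[-C,C]$,

$$\|x+X-g\|_2^2\le R^2+2RZ+C^2.$$

The map $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$. We may therefore replace $Z$ by a variable $Z'\in\{-C,C\}$ with the same mean. Since $R+\mathbb EZ'=\langle\mathbf e,x\rangle$, Hoeffding's lemma gives

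$$\mathbb E\cosh(\lambda\|x+X-g\|_2)\le\mathbb E\cosh(\lambda(R+Z'))\le e^{\lambda^2C^2/2}\cosh(\lambda\|x\|_2).$$

Iterating over the $m$ examples gives $\mathbb E\cosh(\lambda C\sqrt m\,\xi_i)\le e^{m\lambda^2C^2/2}$. Markov's inequality with $\lambda=t/(C\sqrt m)$ proves the tail bound.

If the sign of coordinate $q$ changes, then $|(\widehat g_i-g_i)_q|\ge|(g_i)_q|$. So $j$ changed signs imply $\|\widehat g_i-g_i\|_2^2\ge h_1^2+\dots+h_j^2$, which is the second claim. □

The vector $\Phi w_\alpha^\star$ is the projection of $\phi_{\mathrm{tar},\alpha}$ onto a closed convex set containing $0$. Projections are nonexpansive, so

$$\|w^\star_\alpha-w^\star_{\alpha'}\|_2\le\frac{\|\phi_{\mathrm{tar},\alpha}-\phi_{\mathrm{tar},\alpha'}\|_2}{\sqrt\mu},\qquad\|w^\star_\alpha\|_2\le\min\{B,\mu^{-1/2}\}=\frac b{\sqrt s},\qquad\|w_\alpha^\star\|_1\le b.\tag{7}$$

**Lemma A.2** (Perturbation along a segment)**.** *Let $w'$ lie on the segment from $w^\star_\alpha$ to $\widehat w_\alpha$, and put $D=w'-w^\star_\alpha$. Then*

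$$\mu\|D\|_2^2\le2(\|w'\|_1+1)\langle u,|D|\rangle+2\|D\|_1\big(\langle u,|w'|\rangle+u_\alpha\big).$$

*Proof.* Population optimality gives $\langle Kw^\star_\alpha-\beta_\alpha,D\rangle\ge0$. The empirical objective is convex on the segment and minimized at its end, so $\langle\widehat Kw'-\widehat\beta_\alpha,D\rangle\le0$. Hence

$$D^\top KD\le\big\langle(K-\widehat K)w'-(\beta_\alpha-\widehat\beta_\alpha),D\big\rangle.$$

A product of two signs changes by at most $2$, and only when one of the factors changes. Thus $|\widehat K_{ij}-K_{ij}|\le2(u_i+u_j)$ and $|(\widehat\beta_\alpha-\beta_\alpha)_i|\le2(u_i+u_\alpha)$. Substituting these bounds proves the lemma. □

*Proof of Thm. 4.1.* By Lem. A.1 and a union bound, all $u_i\le\rho$ with probability at least $1-\delta$. Lem. A.2 with $w'=\widehat w_\alpha$ then gives $\mu\|D\|_2^2\le4(B+1)\rho\|D\|_1$. Eq. (5) follows from $\|D\|_1\le\min\{\sqrt N\|D\|_2,2B\}$.

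For the second claim, choose $w'$ so that $\|D\|_2=\min\{\|\widehat w_\alpha-w_\alpha^\star\|_2,\mu^{-1/2}\}$. Then $\|D\|_1\le2b$, and Eq. (7) gives

$$\|\overline w_\alpha-w_\alpha^\star\|_2\le2\|D\|_2\le4b/\sqrt s.\tag{8}$$

Since $|w'|\le|w^\star_\alpha|+|D|$, Lem. A.2 yields

$$\mu\|D\|_2^2\lesssim(b+1)\langle u,|D|\rangle+\|D\|_1\big(\langle u,|w_\alpha^\star|\rangle+u_\alpha\big).\tag{9}$$

Eqs. (8) and (9) are deterministic. When all $u_i\le\rho$, Eq. (9) gives $\|D\|_2^2\lesssim(b\rho/\nu)\|D\|_1$. Combining this with $\|D\|_1\le\min\{\sqrt N\|D\|_2,2b\}$ and Eq. (8) proves the claim. □

### A.2 The Sharp Logarithmic Factor

*Proof of Thm. 4.4(a).* For the simultaneous claim, let $\mathcal A=\Delta_M$ and $x=L$. For a fixed preference, let $\mathcal A=\{\alpha\}$ and $x=\log(2/\delta)$, and note that $\ell(x)\le2\ell_\delta$. Write $\ell=\ell(x)\ge1$ and $\rho=\rho_m\ell^{1/3}$. Then $x\le s\ell$ and $Ne^{-\ell}\le k_\star$.

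**Gaussian domination.** For a standard Gaussian $Z$ and $t\ge0$,

$$\Pr(|Z|>t)\ge\tfrac34e^{-(t+1)^2/2}\ge2e^{-(t+2)^2/2}\ge\Pr(\xi_i>t+2).$$

The $\xi_i$ are independent. On an enlarged probability space, there are therefore independent standard Gaussians $G_i$ with $\xi_i\le2+|G_i|$. Eq. (3), Lem. A.1 and $y^{2/3}\le1+y$ give

$$u_i\le3^{1/3}\rho_m\xi_i^{2/3}\lesssim\rho\big(1+|G_i|/\sqrt\ell\big).\tag{10}$$

**Three events.** Let $G=(G_1,\dots,G_N)$. We show that each of the following holds with probability at least $1-\delta/3$:

$$\sup_{\alpha\in\mathcal A}\sum_r\alpha_r|G_{N+r}|\lesssim\sqrt x,\qquad \sup_{\alpha\in\mathcal A}\langle|G|,|w^\star_\alpha|\rangle\lesssim b\sqrt\ell,\qquad\big\|(|G|-\sqrt{2\ell})_+\big\|_2\lesssim\sqrt{k_\star}+\sqrt x.\tag{11}$$

The left sides are Lipschitz in the Gaussians, with constants $1$, $b/\sqrt s$ and $1$. Since $\log(3/\delta)\lesssim x$, Gaussian concentration reduces the task to bounding their means.

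The first mean is at most $1$ for a fixed preference and at most $\sqrt{2\log(2M)}$ otherwise. The third is at most $\sqrt{Ne^{-\ell}}\le\sqrt{k_\star}$, because $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$.

The second mean is at most $b$ for a fixed preference. For $\mathcal A=\Delta_M$ and $s=1$, it is at most $b\sqrt{2\log(2N)}\lesssim b\sqrt\ell$. For $\mathcal A=\Delta_M$ and $s>1$, let $G'$ be a standard Gaussian vector in $\mathbb R^d$. Then

$$\mathbb E\sup_\alpha\langle|G|,|w_\alpha^\star|\rangle\le b+2\,\mathbb E\sup_\alpha\langle G,|w_\alpha^\star|\rangle\le b+\frac2{\sqrt\mu}\mathbb E\sup_\alpha\langle G',\phi_{\mathrm{tar},\alpha}\rangle\le b+2\sqrt{\frac{2\log M}\mu}.$$

The first step is centering and symmetrization. The second is Sudakov–Fernique, using Eq. (7) and the fact that taking absolute values is nonexpansive. The third holds because the supremum is attained at a vertex of $\Delta_M$. For $s>1$ we have $\mu^{-1/2}=b/\sqrt s$, so the mean is $\lesssim b\sqrt\ell$. This proves Eq. (11).

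**Combining the bounds.** Eqs. (10) and (11) give, for all $\alpha\in\mathcal A$,

$$u_\alpha\lesssim\rho\sqrt s\le\rho(b+1),\qquad\langle u,|w^\star_\alpha|\rangle\lesssim\rho b,\qquad\langle u,|D|\rangle\lesssim\rho\|D\|_1+\rho\big(\sqrt{k_\star/\ell}+\sqrt s\big)\|D\|_2.$$

The last bound uses $|G_i|\le\sqrt{2\ell}+(|G_i|-\sqrt{2\ell})_+$ and Cauchy–Schwarz. Insert these bounds into Eq. (9) and use $\|D\|_1\le\min\{\sqrt N\|D\|_2,2b\}$. This yields

$$\|D\|_2\lesssim\frac{b\rho}{\nu}\Big(\sqrt{\min\{N,\nu/\rho\}}+\sqrt{k_\star/\ell}+\sqrt s\Big).\tag{12}$$

If $\rho\ge\nu/s$, then $\mathcal E(\rho)=b/\sqrt s$ and Eq. (8) suffices. Otherwise $s\le\min\{N,\nu/\rho\}$. In that case also $\nu/\rho_m\ge1$, so $k_\star/\ell\le\min\{N,\nu/\rho\}$. The right side of Eq. (12) is then at most $3\mathcal E(\rho)$, and Eq. (8) completes the proof. □

### A.3 Construction of Hard Instances

Assumption 4.2 holds from now on, so in particular $N\ge8$. We fix $\alpha=(1,0,\dots,0)$ and call the first target "the target". The other targets are point masses at $h$.

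**Lemma A.3** (Hiding sign changes)**.** *Let $z,z'\in\{-1,1\}^d$ differ in $j$ coordinates, and suppose $h_1^2+\dots+h_j^2\le\epsilon^2$. There are two laws on the ball of radius $C$ whose means have signs $z$ and $z'$ and sorted magnitudes $h$, and whose KL divergence in either direction is at most $8\epsilon^2/C^2$.*

*Proof.* If $j=0$, use a single point mass. Otherwise assign $h_1,\dots,h_j$ to the coordinates that differ, and the remaining magnitudes to the others. The two means are $g_0\pm t\mathbf e$, where $\mathbf e$ is a unit vector orthogonal to $g_0$, $0<t\le\epsilon$, and $\|g_0\|_2^2+t^2\le C^2/4$.

Let $R=\sqrt3C/2$. Draw $g_0+R\sigma\mathbf e$, where $\sigma\in\{-1,1\}$ has mean $\pm y$ and $y=t/R$. This vector has norm at most $C$, and $y^2\le1/3$. The KL divergence is at most the $\chi^2$ divergence, which equals $4y^2/(1-y^2)\le8t^2/C^2$. □

A *design* is a list of rows $(z,y)\in\{-1,0,1\}^{\lfloor N/2\rfloor}\times\{-1,0,1\}$. Each row has a weight $\omega$ that is a positive multiple of $4/d$, and the total weight is at most $1/4$.

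**Lemma A.4** (Ridge regression from signs)**.** *There is $\lambda\in[\mu/2,\mu]$ such that every design can be encoded by $N$ auxiliary sign vectors and one target sign vector in $\{-1,1\}^d$, with the following properties.*

1. *$K\succeq\mu I$.*
2. *Let $v$ minimize $\lambda\|v\|_2^2+\sum_{\mathrm{rows}}\omega(\langle z,v\rangle-y)^2$. If $\|v\|_1\le B$, then $w^\star_{2j-1}=-w^\star_{2j}=v_j/2$ for all $j$.*
3. *For fixed row weights, the signs of datasets $2j-1$ and $2j$ depend only on column $j$, and the target signs depend only on the responses $y$. Changing an entry of a row of weight $\omega$ from $0$ to $\pm1$ changes $\omega d/2$ signs in each affected vector.*

*Proof.* Let $H\in[N,2N)$ be a power of two. Let $d_0$ be the least multiple of $2H$ with $d_0\ge\mu d$. Then $d_0\le\mu d+4N\le5\mu d/4\le5d/8$. Fill $d_0$ coordinates by repeating the rows of an $H\times N$ submatrix of a Hadamard matrix of order $H$. Pair each of these rows equally often with target signs $+1$ and $-1$.

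Put $\lambda=d_0/(2d)$. This block contributes $2\lambda I$ to $K$, which proves property 1. It contributes $2\lambda\|w\|_2^2$ plus a constant to the objective.

Pad the design with a zero row so that its total weight is $1-d_0/d$. A row of weight $\omega$ receives $\omega d$ coordinates, divided equally among the four pairs $(\sigma,\sigma')\in\{-1,1\}^2$. On these coordinates, the signs of dataset $2j-1$, dataset $2j$ and the target are, respectively,

$$z_j+\sigma(1-|z_j|),\qquad-z_j+\sigma(1-|z_j|),\qquad y+\sigma'(1-|y|).$$

If $N$ is odd, the last dataset has sign $\sigma$. Property 3 follows from these formulas.

Set $v_j=w_{2j-1}-w_{2j}$. Let $v'$ collect the sums $w_{2j-1}+w_{2j}$, together with $w_N$ if $N$ is odd. Averaging over $(\sigma,\sigma')$ removes the cross terms. The objective therefore equals the ridge objective in property 2, plus a positive definite quadratic form in $v'$, plus a constant. Its unconstrained minimizer has $v'=0$ and $\|w\|_1=\|v\|_1$. This proves property 2. □

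The next lemma produces large scores from responses of magnitude at most one.

**Lemma A.5** (Amplifier)**.** *Let $n,\Gamma\ge1$ be powers of two with $n\le N/8$ and $\Gamma^2\le n/\mu$. There are rows of total weight at most $1/8$, on at most $N/4$ variables, with the following properties. Exactly $n$ of these variables are designated as outputs, and they are partitioned into groups with identical columns. The weighted squared loss $Q$ of the rows vanishes at a vector $v^\circ$ whose outputs sum to $\Gamma$, and*

$$\|v^\circ\|_1\le2\Gamma,\qquad\|v^\circ\|_2^2\le2\Gamma^2/n,\qquad\|v-v^\circ\|_1\le20\Gamma\sqrt{Q(v)}$$

*for every vector $v$ on these variables that is constant on each group.*

*Proof.* Put $n_0=\min\{n,\Gamma\}$ and $2^J=\Gamma/n_0$. Since $2^J\le\mu^{-1/2}$, we have $J\le N/8$. Split the outputs into $n_0$ equal groups, and let $t_l$ be the sum over group $l$. Add variables $x_0,\dots,x_{J-1}$, and write $x_J=t_1$. The rows encode the equations

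$$x_j-\sum_{i<j}x_i=1\quad(0\le j\le J),\qquad\qquad t_l-t_1=0\quad(2\le l\le n_0).$$

Their weights are $2^{-j}/64$ and $1/(64n_0)$, respectively, rounded up to multiples of $4/d$. There are $J+n_0\le N/4$ rows, so the total weight is at most $3/64+N/d\le1/8$.

The equations are solved by $x_j=2^j$ with every output equal to $\Gamma/n$. Call this solution $v^\circ$. Its two norm bounds follow by summing geometric series, using $2^J=\Gamma/n$ when $J>0$.

For a general $v$, let $e_j$ be the residual of the $j$-th equation of the first kind, and let $S_j=\sum_{i\le j}|x_i-2^i|$ with $S_{-1}=0$. Then $S_j\le2S_{j-1}+|e_j|$. Cauchy–Schwarz gives

$$S_J\le2^J\sum_{j\le J}2^{-j}|e_j|\le2^J\sqrt{128\,Q(v)},\qquad\sum_{l\ge2}|t_l-t_1|\le8n_0\sqrt{Q(v)}.$$

If $v$ is constant on groups, then $\|v-v^\circ\|_1\le n_0S_J+\sum_{l\ge2}|t_l-t_1|\le20\Gamma\sqrt{Q(v)}$. □

**Lemma A.6** (A family attaining $\mathcal E$)**.** *Let $\rho\ge2/d$, and put*

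$$\rho'=\min\{\rho,\nu/8\},\qquad\kappa=\min\{N,\nu/(8\rho')\},\qquad k=\lceil\kappa/4096\rceil.$$

*There are designs with common row weights, indexed by $\zeta\in\{0,1\}$ and by the vectors $\theta\in\{0,1\}^{\lfloor N/4\rfloor}$ with $k$ ones, whose encodings have the following properties.*

1. *The ridge minimizer satisfies $\|v\|_1\le B$. On a fixed set of $\lfloor N/4\rfloor$ variables it equals $a\zeta\theta$, where $a$ does not depend on $(\zeta,\theta)$ and $a\sqrt k\gtrsim\mathcal E(\rho)$.*
2. *Each sign vector depends on at most one of the bits $\zeta,\theta_1,\theta_2,\dots$, and changing that bit changes at most $\rho d$ of its signs. The bit $\zeta$ affects at most $2s$ vectors, and each $\theta_j$ affects two.*

*Proof.* **Parameters.** Assumption 4.2 gives $d\ge16(1+1/b)/\mu=16/\nu$, so $\rho'\ge2/d$. Let $\omega$ be the largest multiple of $4/d$ not exceeding $2\rho'$. Since $\kappa\ge1$, we have $k\le\kappa$. Thus

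$$\rho'\le\omega\le2\rho'\le1/8,\qquad\omega k\le\nu/4,\qquad k\le\lfloor N/4\rfloor.$$

Let $n$ be the largest power of two not exceeding $\min\{s,N/8\}$. Then $n\ge s/16$, so $\sqrt{n/\mu}\ge b/4$. Put

$$\Gamma_0=\min\Big\{\frac b4,\ \frac1{70}\sqrt{\frac n\mu},\ \frac1{70\sqrt\omega}\Big\}.$$

If $\Gamma_0\ge1$, let $\Gamma$ be the largest power of two not exceeding $\Gamma_0$. Include the amplifier of Lem. A.5, and let $T$ be the sum of its outputs. If $\Gamma_0<1$, use no amplifier and set $\Gamma=T=1$ and $Q=0$. In both cases,

$$\Gamma\ge\max\{1,\Gamma_0/2\}\gtrsim\min\{b+1,(\rho')^{-1/2}\}.\tag{13}$$

**The test row.** Introduce $\lfloor N/4\rfloor$ further variables $v_P$. Add one row of weight $\omega$ with residual $\langle\theta,v_P\rangle-\zeta T$. With an amplifier, this row has entries $-\zeta$ on the outputs and response $0$. Without one, it has response $\zeta$. All unspecified entries are zero.

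The design uses at most $\lfloor N/2\rfloor$ variables and has total weight at most $1/4$. Property 2 follows from Lem. A.4, because $\omega/2\le\rho$ and $n\le s$.

**The minimizer.** The ridge objective is

$$\lambda\|v\|_2^2+Q(v)+\omega(\langle\theta,v_P\rangle-\zeta T)^2.$$

Suppose the amplifier is present. By strict convexity, the minimizer is constant on each group. Comparing it with $v^\circ$, extended by zeros, gives

$$Q(v)\le2\mu\Gamma^2/n+\omega\Gamma^2\le3/4900<1/1600.$$

By Lem. A.5, the amplifier variables are within $\ell_1$ distance $\Gamma/2$ of $v^\circ$. Their $\ell_1$ norm is thus at most $5\Gamma/2$, and $T\in[\Gamma/2,3\Gamma/2]$.

In both cases, minimizing over $v_P$ gives

$$v_P=\frac{\omega\zeta T}{\lambda+\omega k}\,\theta,\qquad\|v_P\|_1\le\frac{\nu}{2\mu}T=\frac{bT}{2(b+1)}.$$

Hence $\|v\|_1\le4\Gamma\le b$ with an amplifier, and $\|v\|_1\le b/2$ without one. By permutation symmetry, the value of $T$ at $\zeta=1$ does not depend on $\theta$. So $v_P=a\zeta\theta$ for a fixed $a\ge\omega\Gamma/(4\mu)$.

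**The separation.** Eq. (13) now gives

$$a\sqrt k\gtrsim\min\{b+1,(\rho')^{-1/2}\}\,\frac{\rho'}\mu\sqrt{\min\{N,\nu/\rho'\}}.$$

If $b+1\le(\rho')^{-1/2}$, the right side is at least $\mathcal E(\rho')\ge\mathcal E(\rho)/8$. Otherwise $b>3$, because $\rho'\le1/16$. Then $\nu\ge\mu/2$ and $N\rho'\ge\mu b^2\rho'\ge\mu/2$. The right side equals $\sqrt{\min\{N\rho',\nu\}}/\mu$, which is at least $(2\mu)^{-1/2}\ge\mathcal E(\rho)/\sqrt2$. □

### A.4 Minimax Lower Bounds

In the family of Lem. A.6, each dataset has at most two possible sign vectors. Applying Lem. A.3 separately to each dataset turns the family into instances of $\mathcal P(h)$. By Lem. A.4, the population scores for $(\zeta,\theta)$ and $(\zeta',\theta')$ are at distance at least

$$a\|\zeta\theta-\zeta'\theta'\|_2/\sqrt2.\tag{14}$$

An estimator whose error is below half the minimum distance in a subfamily identifies the instance. It therefore suffices to show that every test errs with probability greater than $\delta$ on some instance.

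*Proof of Thm. 4.3.* Apply Lem. A.6 with the stated $\rho$. Fix $\theta$ and compare $\zeta=0$ with $\zeta=1$. By Eq. (14), the scores are separated by at least $a\sqrt{k/2}\gtrsim\mathcal E(\rho)$.

At most $2s$ distributions differ. For each of them, Lem. A.3 applies with $\epsilon^2=C^2\log(1/\delta)/(64sm)$. The KL divergence between the laws of all previews is therefore at most

$$2s\cdot m\cdot\frac{8\epsilon^2}{C^2}=\frac14\log\frac1\delta.$$

By Bretagnolle–Huber, every test has maximal error probability at least $\delta^{1/4}/4$. This exceeds $\delta$ for $\delta\le1/8$. □

*Proof of Thm. 4.4(b).* Write $\ell_\delta=\ell_0+\ell_1$, where $\ell_0=\log(eN/k_\star)$ and $\ell_1=\log(1/\delta)/s$. The condition on $m$ says that $d\rho_m\ell_\delta^{1/3}\ge c^{-1/3}$.

*Case 1: $\ell_0\le\ell_1$ or $N<4096$.* Since $s\le N$, either alternative gives $\ell_1\gtrsim\ell_\delta$. By Eq. (3), the fraction in Thm. 4.3 is at least

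$$\min\big\{1,\ \lfloor d\rho_m\ell_1^{1/3}/4\rfloor/d\big\}.$$

For small enough $c$, this is at least $2/d$ and is $\gtrsim\min\{1,\rho_m\ell_\delta^{1/3}\}$. Since $\mathcal E$ is constant on $[1,\infty)$, Thm. 4.3 proves the claim.

*Case 2: $\ell_0>\ell_1$ and $N\ge4096$.* Apply Lem. A.6 with $\rho=\rho_m\ell_0^{1/3}/32$, which is at least $2/d$ for small $c$. Then $\kappa\le4k_\star$, so $k\le k_\star$. Also $k\le N/2048$. Thus $q=\lfloor N/(4k)\rfloor\ge512$, and

$$\ell_0\le\log(eN/k)\le\log(4e(q+1))\le2\log q.$$

Form $k$ disjoint blocks of $q$ coordinates of $\theta$. Consider the $q^k$ vectors with a single one in each block and zeros elsewhere. At most $2^kq^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks. Greedy selection therefore gives a set $\mathcal V$ with

$$|\mathcal V|\ge(q/4)^{k/2}\ge q^{k/4}\ge4,\qquad\|\theta-\theta'\|_2^2\ge k\quad\text{for distinct }\theta,\theta'\in\mathcal V.$$

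Fix $\zeta=1$. By Eq. (14), the corresponding scores are separated by at least $a\sqrt{k/2}\gtrsim\mathcal E(\rho_m\ell_\delta^{1/3})$.

Two of these instances differ in at most $4k$ distributions, and each differs in $j\le\rho d$ signs. For the linear profile,

$$h_1^2+\dots+h_j^2\le\frac{j^3}{A^2d^2}\le\frac{\rho^3d}{A^2}=\frac{C^2\ell_0}{2^{15}m}.$$

By Lem. A.3, the pairwise KL divergences of the previews are at most $k\ell_0/1024\le\frac14\log|\mathcal V|$. Fano's inequality gives a maximal error probability of at least $1/4>\delta$. This proves (b).

Eq. (6) follows from (a) and (b), since $L\le3\log(1/\delta)$ when $\delta\le1/(N+M)$. □

*Proof of Cor. 4.5.* Here $b=B$, $s=1$, $L\asymp\log(1/\delta)$ and $\overline w_\alpha=\widehat w_\alpha$. Put

$$\rho_\varepsilon=\max\Big\{\frac{\mu\varepsilon}{(B+1)\sqrt N},\ \frac{\mu\varepsilon^2}{B(B+1)}\Big\}.$$

By Eq. (4), $\mathcal E(x\rho_\varepsilon)\le\sqrt x\,\varepsilon$ for $x\le1$, and $\mathcal E(x\rho_\varepsilon)\ge\min\{\sqrt x\,\varepsilon,B\}$ for $x\ge1$. Consider the ratio

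$$\frac{\rho_m\log^{1/3}(1/\delta)}{\max\{\rho_\varepsilon,1/d\}}.$$

Suppose it is below a small universal constant. By Eq. (3), the fraction in Thm. 4.1 is then either zero or at most a small multiple of $\rho_\varepsilon$. So MT-KMM has error at most $\varepsilon$ with probability at least $1-\delta$.

Suppose instead that it is above a large universal constant. The fraction in Thm. 4.3 is then at least $\min\{1,x\max\{\rho_\varepsilon,1/d\}\}$ for a large constant $x$. Since $\varepsilon\le cB$, this gives $\mathcal R_m(h,\delta)>\varepsilon$.

Solving for $m$ in the two cases yields Eq. (2). □
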